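# INTEGER PRODUCTION PLANNING FOR SEVERAL PRODUCTS WITH QUADRATIC INVENTORY COSTS: BOUNDS INDEPENDENT OF THE HORIZON

Claude

*Autonomous unpublished manuscript*

## PREFACE

### Nonmathematical Summary

A plant makes several products over $n$ periods. In each period it runs activities that may yield some products, consume others, and compete for shared resources. Each activity has upper and lower limits and an arbitrary convex cost. Inventories and backlogs are unrestricted in size. They are charged by one positive definite quadratic form, multiplied by a positive weight that may vary with the period.

Fix that form, the numbers of products and resources, and a bound on the integer coefficients of the activities. We prove that a revision of the cumulative requirements moves the optimal cumulative production by at most a constant multiple of the largest revision. When activity levels must be integers, the same holds up to an additive constant. The constants do not depend on the horizon, the number of activities, the activity costs, the weights, or the limits.

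As a result, an optimal integer schedule can be updated in linear time after a unit change in the data, and computed from scratch in polynomial time. The quadratic charge matters: with linear holding and backlog charges, the integer problem is NP-hard for six products.

**Example.** One product is made at no cost in batches of three, and the charge in each period is the square of the inventory or backlog.

| Period | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Requirements | 3 | 4 | 2 | 4 | 2 | 4 |
| Optimal production | 3 | 3 | 3 | 3 | 3 | 3 |
| Revised requirements | 4 | 4 | 2 | 4 | 2 | 4 |
| Revised optimal production | 3 | 6 | 0 | 6 | 0 | 6 |

One extra unit in the first period alters every later decision, however long the pattern is continued. Yet cumulative production never moves by more than three. It is this second property that holds in general.

## 1. Introduction and Summary

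Veinott [18] studied a single product with convex production and inventory costs. He showed that optimal production increases with requirements, and that optimal cumulative production increases with cumulative requirements. He drew two conclusions. An imprecise forecast confines the optimal schedule to a correspondingly narrow range. Also, an optimal integer schedule can be updated cheaply when the data change by one unit.

With joint production, conversion of products, or batches, monotonicity is lost. We ask whether the two conclusions survive. There is a reason to doubt it. Suppose one unit of the first product can be turned into two of the second, then each of these into two of the first, and so on. The constraints can then transmit a disturbance with a factor exponential in the horizon.

We show that optimal schedules never do so when the inventory cost is a fixed positive definite quadratic form with scalar period weights, and there are no inventory limits or lead times. Quadratic inventory costs go back to Holt, Modigliani, Muth and Simon [12].

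Write $X_t$ and $R_t$ for cumulative production and requirements. Let $C$ depend only on the quadratic form, the numbers of products and resources, and the largest coefficient of an activity. Our results are as follows.

1. For real activity levels, optimal schedules satisfy $\max_t|X'_t-X_t|\le C\max_t|R'_t-R_t|$. A similar bound holds for the total change in production (Theorem 1).
2. For integer levels, any two optimal schedules satisfy $\max_t|X'_t-X_t|\le C(1+\max_t|R'_t-R_t|)$. Their cumulative production also stays within $C$ of that of a convex relaxation (Theorem 2).
3. With $N$ integer variables, reoptimization after a unit change takes $O(N)$ operations. Solution from scratch takes $O(N^2\log U)$ operations, where $U$ bounds the ranges of the variables (Theorems 3 and 4).
4. For two or more products, no other twice continuously differentiable inventory cost with positive definite Hessian gives the first bound for every size of coefficients. Linear inventory charges, or inventory limits, make the integer problem NP-hard (Theorem 5).

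The second and third results are the main ones. Our constants are large and we do not optimize them. For one product, [18] allows more general inventory costs and also gives the direction of each change.

Granot and Veinott [9] extended the monotone theory to network flows. It has been applied to multicommodity plans that reduce to a single flow [4]. For general matrices, the sensitivity and proximity bounds of [5] and [11] grow with the number of variables and with the subdeterminants, which here can be exponential in $n$. Perturbation bounds in predictive control, as in [14], assume controllability and conditions on the active constraints. We assume neither.

Separable convex integer programs with small coefficients are tractable when the matrix has bounded treedepth [7], and 4-block programs were recently added to the tractable classes [13]. Inventory equations link the periods in a long path and fall outside these classes. Bounded treewidth alone does not give tractability [8]. The result closest to Theorem 2 is that of Cslovjecsek et al. [6], who bound proximity for $n$-fold programs independently of the number of blocks. In our terms, an $n$-fold program constrains the final inventory and ignores all earlier ones. We borrow their idea of convexifying each block.

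Our induction on the span of the available directions is modeled on arguments for billiards in a polyhedral angle [17], perceptron cycling [3], and products of projections [10], [15]. Those results concern processes that run forward in time, whereas an optimal schedule also depends on the future. Lemma 3 is a relative of Shadrin's bound for scalar spline projections [16], which we do not use. The passage to integers rests on a packing argument, Lemma 6.

Section 2 sets out the model. Section 3 proves the inequalities, and Section 4 turns them into algorithms. Section 5 examines other inventory costs.

## 2. Formulation of the Problem

There are $d$ products and $q\ge0$ resources. In period $t=1,\dots,n$ we choose a vector $z_t$ of $m_t\ge1$ activity levels subject to
$$B_tz_t=b_t,\qquad \underline z_t\le z_t\le\bar z_t. \tag{1}$$
The net output is $x_t=A_tz_t$. The matrices $A_t$ and $B_t$ have $d$ and $q$ rows, and their entries are integers of absolute value at most $\Delta\ge1$. All limits are finite. Resource inequalities are written with slack activities. Put $N=\sum_t m_t$.

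Given requirements $r_t\in\mathbb R^d$, let
$$X_t=\sum_{i\le t}x_i,\qquad R_t=\sum_{i\le t}r_i,\qquad y_t=X_t-R_t .$$
Fix a symmetric positive definite matrix $H$. On $\mathbb R^d$ we always use the inner product $v\cdot w=v^{\mathsf T}Hw$ and its norm $|v|$. The total cost is
$$g(z,r)=\sum_t c_t(z_t)+\frac12\sum_t h_t|y_t|^2,\qquad c_t(z_t)=\sum_jc_{tj}(z_{tj}), \tag{2}$$
where each $c_{tj}:\mathbb R\to\mathbb R$ is convex and each $h_t$ is positive. Initial stocks and target inventories can be absorbed into $R_t$.

The *real problem* is to minimize (2) subject to (1). In the *integer problem*, the activity levels, the limits and the $b_t$ are integers.

We call $p=(r,b,\underline z,\bar z)$ a parameter set. For two parameter sets, $D=D(p,p')$ is the sum of the absolute changes in all coordinates of $b$, $\underline z$ and $\bar z$.

The letter $C$ denotes a constant depending only on $d,q,\Delta,H$, whose value may change from line to line. The same dependence is understood in $O(\cdot)$. For sequences in $\mathbb R^d$, with $u_0=0$, write
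$$\langle u,w\rangle=\sum_th_t\,u_t\cdot w_t,\qquad \|u\|_\infty=\max_t|u_t|,\qquad \operatorname{Var}u=\sum_t|u_t-u_{t-1}|.$$

We need a standard fact about integer matrices. Say that $e$ *conforms* to $\delta$ if $e_j\ne0$ implies $e_j\delta_j>0$. Suppose a matrix has $k$ rows and integer entries bounded by $\Delta$. Then every integer vector in its kernel is a sum of conforming integer kernel vectors of $\ell_1$ norm at most $\gamma_k=(2k\Delta+1)^k$; see [7]. A real kernel vector is a nonnegative combination of such vectors, because a rational cone is generated by its integer points.

**Lemma 1.** *Let $M$ be such a matrix. Let $z$ and $z'$ lie in two boxes whose limits differ by a total of $\eta$. Then*
$$z'-z=\sum_i\lambda_ie_i+\delta^*,\qquad \|\delta^*\|_1\le\gamma_k\bigl(\|M(z'-z)\|_1+\eta\bigr),$$
*where $\lambda_i>0$ and the $e_i$ are nonzero integer vectors conforming to $z'-z$, with $Me_i=0$ and $\|e_i\|_1\le\gamma_k$.*

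*If $e=\sum\mu_ie_i$ with $0\le\mu_i\le\lambda_i$, then $z+e$ lies in the first box, $z'-e$ lies in the second, and*
$$c(z+e)+c(z'-e)\le c(z)+c(z') \tag{3}$$
*for every separable convex $c$. If the points and limits are integral, all $\lambda_i$ may be taken equal to one.*

*Proof.* Put $\delta=z'-z$, and decompose $(\delta,-M\delta)$ in the kernel of $[M\ I]$. The terms that involve the columns of $I$ have total coefficient at most $\|M\delta\|_1$. Move their first components into $\delta^*$.

Next let $\eta_j$ be the total change in the two limits on coordinate $j$. Among the remaining terms that involve $j$, move a total coefficient $\eta_j$ into $\delta^*$, or all of them if less remains. Do this for each $j$.

Every $e$ as in the statement now conforms to $\delta$, and its $j$th coordinate has absolute value at most $\max(0,|\delta_j|-\eta_j)$. This gives the assertions about the boxes. Convexity in each coordinate gives (3). ∎

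Let $G$ be the finite set of nonzero integer $d$-vectors with entries at most $\gamma_q\Delta$ in absolute value. A *step* is a pair $s=(t_s,a_s)$ consisting of a period and a *direction* $a_s\in G$. Its *path* $\hat s$ is the sequence equal to $0$ before period $t_s$ and to $a_s$ from that period on. Families of steps may contain repetitions.

Let $z,z'$ be optimal for $p,p'$, both in the real problem or both in the integer problem. Apply Lemma 1 in each period with $M=B_t$. Each term with $A_te_i\neq0$ gives a step $(t,A_te_i)$. Let $v$ be the cumulative output of the remainders $\delta^*$, and set
$$u=X'-X-v=\sum_s\lambda_s\hat s,\qquad f=R'-R-v.$$
Then $u-f=y'-y$ and
$$\|v\|_\infty\le\operatorname{Var}v\le CD. \tag{4}$$

Take $w=\sum\mu_s\hat s$ with $0\le\mu_s\le\lambda_s$, where $\mu_s\in\{0,1\}$ in the integer case. Add the corresponding terms to $z$ and subtract them from $z'$. Both schedules remain feasible, so neither cost falls. By (3), the sum of the two changes in cost is at most $\langle w,y-y'\rangle+\langle w,w\rangle$. Therefore
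$$\langle w,u-f\rangle\le\langle w,w\rangle. \tag{5}$$

## 3. The Fundamental Inequalities

**Theorem 1.** *If $z,z'$ are optimal for $p,p'$ in the real problem, then*
$$\|X'-X\|_\infty\le C\bigl(\|R'-R\|_\infty+D\bigr),\qquad \sum_t|x'_t-x_t|\le C\Bigl(\sum_t|r'_t-r_t|+D\Bigr).$$

To state the integer result, define the *mixed problem*. In each period it chooses a probability distribution on the integer solutions of (1). It pays the expected activity cost and computes inventories from the expected outputs. This is a convex program, and its optimal cumulative production $\bar X$ is unique by strict convexity.

**Theorem 2.** *Let $z$ be any optimal schedule for $p$ in the integer problem.*

*(a) Every optimal integer schedule $z'$ for $p'$ satisfies*
$$\|X'-X\|_\infty\le C\bigl(1+\|R'-R\|_\infty+D\bigr).$$

*(b) The solution of the mixed problem for $p$ satisfies $\|X-\bar X\|_\infty\le C$.*

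Thus if all cumulative requirements are known to within $\varepsilon$, the optimal output of every period is known to within $C(1+\varepsilon)$. The example in the Preface shows that the second inequality of Theorem 1 fails for integers.

Theorems 1 and 2(a) remain true under the terminal condition $y_n=0$ of [18], provided it is feasible for both parameter sets. Indeed the constants do not involve the weights and the feasible sets are compact, so we may let $h_n\to\infty$.

We prepare the proofs with three lemmas on orthogonal projections, stated in continuous time.

Let $E$ be a subspace spanned by members of $G$. On an interval $(\alpha,\beta)$, take finitely many *knots* $(\tau_s,a_s)$, with $\tau_s\in(\alpha,\beta)$ and $a_s\in G\cap E$. Several knots may share a time. Let $S$ be the space of functions
$$v_0+\sum_s\xi_sa_s\mathbf 1_{\{\tau>\tau_s\}},\qquad v_0\in E,\quad\xi_s\in\mathbb R,$$
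and let $\Pi$ be the orthogonal projection of $L^2((\alpha,\beta);E)$ onto $S$. For a step function on an interval, $\operatorname{Var}$ denotes the sum of the norms of its jumps.

Call a triple $(u,f,P)$ of $E$-valued functions *balanced* if $u\in S$, $f$ is bounded, $P$ is Lipschitz, and
$$P'=u-f\quad\text{almost everywhere},\qquad a_s\cdot P(\tau_s)=0\quad\text{for every knot}.$$
Testing against the generators of $S$ shows that $u=\Pi f$ exactly when there is a balanced triple $(u,f,P)$ with $P(\alpha)=P(\beta)=0$.

We use three observations repeatedly.

*Splitting.* Suppose the directions of the knots in an open subinterval span a proper subspace $W$ of $E$. There the component of $u$ orthogonal to $W$ is constant, and the components of $u,f,P$ in $W$ form a balanced triple. This permits induction on $\dim E$, the case $E=0$ being trivial.

*Spanning.* If the directions of the knots in a closed interval $J$ span $E$, then
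$$\max_J|P|\le C\int_J|P'|. \tag{6}$$
Indeed $|a_s\cdot P(\tau)|\le|a_s|\int_J|P'|$ for each of these knots and all $\tau\in J$, and $G$ has only finitely many subsets.

*Blocks.* Put $\sigma_0=\alpha$. Let $\sigma_j$ be the first time at which the knots in $(\sigma_{j-1},\sigma_j]$ span $E$. When no such time exists, put $\sigma_j=\beta$ and stop. The intervals $J_j=(\sigma_{j-1},\sigma_j)$ are the *blocks*. Splitting applies on every block, and (6) applies on the closure of every block except the last.

**Lemma 2.** *If $(u,0,P)$ is balanced on $(\alpha,\beta)$, then*
$$\Bigl(\int_\alpha^\beta|u|\Bigr)^2\le C\int_\alpha^\beta(\tau-\alpha)|u|^2\,d\tau \tag{7}$$
*and*
$$\int_\alpha^\beta|u|\le C\bigl(|P(\alpha)|+|P(\beta)|\bigr). \tag{8}$$

*Proof.* We use induction on $\dim E$. Inequality (7) holds for constant functions. By splitting and induction, it therefore holds on every subinterval whose knots do not span $E$.

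The function $P\cdot u$ is continuous, since every jump of $u$ is orthogonal to $P$. Between knots its derivative is $|u|^2$. Hence $|P|^2$ is continuously differentiable and convex, with second derivative $2|u|^2$.

Suppose first that $|P|$ is nonincreasing. Form the blocks, and put $L_j=\int_{J_j}|u|$ and $\rho_j=|P(\sigma_j)|$. Taylor's formula at $\sigma_j$, followed by (7) on $J_j$, gives
$$\rho_{j-1}^2-\rho_j^2\ge2\int_{J_j}(\tau-\sigma_{j-1})|u|^2\,d\tau\ge L_j^2/C.$$
On every block but the last, (6) gives $\rho_{j-1}\le CL_j$. For those blocks it follows that $\rho_j\le\theta\rho_{j-1}$, with a constant $\theta<1$. Consequently $L_j\le C\theta^{j-1}\rho_0$ for all $j$, and
$$\int|u|\le C\rho_0,\qquad\int|u|\le CL_1.$$
The second inequality is trivial when there is only one block, and otherwise follows from $\rho_0\le CL_1$. Reversing time gives the corresponding conclusions when $|P|$ is nondecreasing.

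In general, cut the interval at a minimum of $|P|$. The first inequality, applied to both parts, proves (8). The second bounds $\int|u|$ over each part by $C\int_J|u|$, for some subinterval $J$ whose knots do not span $E$. Apply (7) on $J$ and use $\tau-\inf J\le\tau-\alpha$. This proves (7) on $(\alpha,\beta)$. ∎

**Lemma 3.** *(a) $\|\Pi f\|_\infty\le C\|f\|_\infty$.*

*(b) Every balanced triple satisfies $\|u\|_\infty\le C\bigl(\|f\|_\infty+|u(\alpha+)|+|u(\beta-)|\bigr)$.*

*Proof.* In each dimension, (a) implies (b). To see this, lengthen the interval by $L$ at both ends. Continue $u$ as a constant, let $P$ fall linearly to zero, and define $f=u-P'$ on the new parts. Then $u=\Pi f$ on the longer interval. Apply (a) and let $L\to\infty$.

We prove (a), assuming (b) in lower dimensions. Let $\|f\|_\infty\le1$ and $u=\Pi f$. Fix a time $\tau_0$ that carries no knot. Let $K=[\tau_0-\ell,\tau_0+\ell]$ be the smallest interval centered at $\tau_0$ that contains either an endpoint of $(\alpha,\beta)$ or knots spanning $E$.

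Put $\varphi=u/(2\ell|u|)$ at the points of $K$ where $u\ne0$, and $\varphi=0$ elsewhere. Let $w=\Pi\varphi$ and $Q(\tau)=\int_\alpha^\tau(w-\varphi)$. Since $\|w\|_2\le\|\varphi\|_2\le(2\ell)^{-1/2}$, we have $\int_K|w|\le1$ and $\int_K|Q'|\le2$. It follows that $|Q|\le C$ on $K$, either by (6) or because $Q$ vanishes at $\alpha$ and $\beta$.

On each side of $K$, the triple $(w,0,Q)$ is balanced. Thus (8) gives $\int_\alpha^\beta|w|\le C$. As $\Pi$ is self-adjoint,
$$\frac1{2\ell}\int_K|u|=\int u\cdot\varphi=\int f\cdot w\le C.$$
We can therefore choose $\alpha'<\tau_0<\beta'$ inside $K$, carrying no knots, with $|u(\alpha')|,|u(\beta')|\le C$. The knots in $(\alpha',\beta')$ do not span $E$. Splitting and (b) in lower dimension give $|u(\tau_0)|\le C$. ∎

**Lemma 4.** *For every step function $f$, $\operatorname{Var}\Pi f\le C\operatorname{Var}f$.*

*Proof.* We first show, by induction on $\dim E$, that
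$$\operatorname{Var}u\le C\|u\|_\infty\quad\text{whenever }(u,0,P)\text{ is balanced}. \tag{9}$$
Let $J_1,\dots,J_m$ be the blocks and $M_i=\sup_{J_i}|u|$. Splitting and induction give $\operatorname{Var}u\le C\sum_iM_i$.

Fix integers $k\ge1$ and $j$ with $1\le j-k$ and $j+k<m$. Put
$$M=\max_{|i-j|\le k}M_i,\qquad\chi_i=\max(0,1-|i-j|/k).$$
We work on $(\sigma_{j-k-1},\sigma_{j+k})$, starting from the function equal to $\chi_iu$ on $J_i$. Its jump at $\sigma_i$ is $\chi_i$ times the jump of $u$, plus the vector $(\chi_{i+1}-\chi_i)u(\sigma_i+)$.

For $j-k\le i<j+k$, write that vector as $\sum\xi_sa_s$ over the knots in $(\sigma_{i-1},\sigma_i]$, with $\sum|\xi_s|\le CM/k$. Add $\sum\xi_sa_s\mathbf 1_{(\tau_s,\sigma_i)}$ to the function. Every jump of the resulting function $\tilde u$ is a combination of the directions of the knots at that time. Hence $\tilde u\in S$. It vanishes near both ends of the working interval, and $|\tilde u-\chi_iu|\le CM/k$ on $J_i$.

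Let $\chi$ be the piecewise linear function with $\chi(\sigma_i)=\chi_i$. On $J_i$ we have
$$|\chi-\chi_i|\le\frac1k,\qquad|\chi'|\le\frac1{k|J_i|},\qquad|P|\le C|J_i|M,$$
the last by (6). So $\tilde f=\tilde u-(\chi P)'$ satisfies $\|\tilde f\|_\infty\le CM/k$. The triple $(\tilde u,\tilde f,\chi P)$ is balanced, and Lemma 3(b) yields $M_j\le CM/k$.

Choose the constant $k$ so that $M_j\le M/2$. By iteration, $M_j\le2^{-l}\|u\|_\infty$ whenever $1\le j-lk$ and $j+lk<m$. Thus $\sum_jM_j\le C\|u\|_\infty$, which proves (9).

Now let $f=v_0\mathbf 1_{\{\tau>\tau_0\}}$ and $u=\Pi f$. Lemma 3 gives $\|u\|_\infty\le C|v_0|$. Applying (9) to $u$ on the left of $\tau_0$ and to $u-v_0$ on the right gives $\operatorname{Var}u\le C|v_0|$. The lemma follows by linearity, since $\Pi$ fixes constants. ∎

We return to sequences. The next proof uses the fact that a weighted least squares solution is an average of extreme ones (compare [2]).

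**Lemma 5.** *Let $u=\sum_s\lambda_s\hat s$ with all $\lambda_s>0$. If $\langle\hat s,u-f\rangle\le0$ for each of these steps, then*
$$\|u\|_\infty\le C\|f\|_\infty,\qquad\operatorname{Var}u\le C\operatorname{Var}f.$$

*Proof.* Lay the periods end to end as intervals of lengths $h_1,\dots,h_n$. Regard each step as a knot at the left end of its period, and take $E=\mathbb R^d$. Prefix an interval of length $L$ on which $u=0$ and $f$ is the constant that makes the total integral of $u-f$ vanish. This constant tends to zero as $L\to\infty$.

Put $\rho_s=-\langle\hat s,u-f\rangle/\lambda_s\ge0$. Differentiation shows that $(v_0,\xi)=(0,\lambda)$ minimizes the convex function
$$\int\Bigl|v_0+\sum_s\xi_sa_s\mathbf 1_{\{\tau>\tau_s\}}-f\Bigr|^2d\tau+\sum_s\rho_s\xi_s^2.$$
In any problem of this form, all minimizers give the same member of $S$.

Take an $s$ with $\rho_s>0$, fix $\xi_s$, and minimize over the other variables. The resulting member of $S$ depends affinely on $\xi_s$. The minimum value is $\psi(\xi_s)+\rho_s\xi_s^2$, where $\psi$ is a nonnegative convex quadratic. The best $\xi_s$ lies between $0$ and a minimizer of $\psi$. Hence $u$ is a convex combination of the solution with knot $s$ deleted and the solution with $\rho_s=0$.

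Repeating this expresses $u$ as a convex combination of projections $\Pi f$, each using a subfamily of the knots. Apply Lemmas 3(a) and 4, and let $L\to\infty$. ∎

*Proof of Theorem 1.* Put $w=\varepsilon\hat s$ in (5), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives the hypothesis of Lemma 5. Its conclusions and (4) prove the theorem. ∎

For integer schedules, (5) is available only for whole steps, each used at most once. A combination of directions with zero sum may need several copies of a step, so it cannot in general be tested directly. The next lemma overcomes this difficulty.

**Lemma 6.** *Let $u$ be the sum of the paths of a finite family of steps. Suppose that (5) holds whenever $w$ is the sum over a subfamily. Then $\|u\|_\infty\le C(1+\|f\|_\infty)$.*

*Proof.* Call the given steps *ordinary*. For each $a\in G$, adjoin a *closing step* $(n+1,a)$. Its path is zero, and it may be used in any quantity.

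Consider each nonempty subset of $G$ that has a vanishing linear combination with positive coefficients. Fix one such relation $\sum k_aa=0$, with positive integers $k_a$, and call it a *type*. There are finitely many types. Let $\Gamma$ bound both $\sum k_a$ and $\sum k_a|a|$ over all of them.

A *loop* consists of a type and one step $s_a$ for each of its directions. Its *span* is the set of periods $t$ with $\min_at_{s_a}\le t<\max_at_{s_a}$. Its path $w=\sum k_a\hat s_a$ vanishes outside the span and satisfies $\|w\|_\infty\le\Gamma$. Writing $h(I)=\sum_{t\in I}h_t$, call the loop *profitable* if
$$\langle w,u-f\rangle>\Gamma^3h(\text{span}).$$
A profitable loop contains an ordinary step.

Give each ordinary step a supply of one. As long as some profitable loop has positive supply at all its ordinary steps, select it and subtract $\mu k_a$ from each of these supplies. Here $\mu$, the *mass* of the loop, is the largest number that keeps the supplies nonnegative. Each selection exhausts a step, so the process ends.

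Let $\lambda_s$ be the remaining supplies and put $\tilde u=\sum\lambda_s\hat s$. Call an ordinary step *surviving* if $\lambda_s>0$.

*Claim 1: for each period $t$ and each type, the selected loops of that type whose spans contain $t$ have total mass less than one.*

Suppose their total mass is at least one. For a step $s$, let $I_s$ be the set of periods $i$ with $\min(t,t_s)\le i<\max(t,t_s)$, and put
$$\nu(s)=\langle\hat s,u-f\rangle-\Gamma^2h(I_s).$$
In each of these loops, every $I_{s_a}$ lies in the span. Profitability therefore gives $\sum k_a\nu(s_a)>0$.

Average these inequalities in proportion to the masses. We obtain numbers $\omega_s\ge0$ with $\sum\omega_s\nu(s)>0$ and
$$\sum_{s:\,a_s=a}\omega_s=k_a\ \text{ for each }a,\qquad\omega_s\le1\ \text{ for ordinary }s,$$
where $k_a=0$ for directions outside the type. The upper bounds hold because no supply was exceeded and the total mass is at least one.

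These constraints separate by direction, and each direction has one sum constraint and integer bounds. They define an integral polytope. So we may take all $\omega_s$ to be integers, still with $\sum\omega_s\nu(s)>0$.

The path $w=\sum\omega_s\hat s$ is now the sum over a subfamily of the ordinary steps. Since $\sum\omega_sa_s=0$, we can also write
$$w=\sum_s\omega_s\bigl(\hat s-a_s\mathbf 1_{\{i\ge t\}}\bigr).$$
Thus $w$ vanishes outside the union of the $I_s$ with $\omega_s>0$. As $\|w\|_\infty\le\Gamma$,
$$\langle w,w\rangle\le\Gamma^2\sum_s\omega_sh(I_s)<\langle w,u-f\rangle.$$
This contradicts (5) and proves the claim.

The difference $u-\tilde u$ is the sum of the paths of the selected loops, multiplied by their masses. Claim 1 therefore gives
$$\|u-\tilde u\|_\infty\le C. \tag{10}$$

*Claim 2: if $w$ is a nonnegative combination of the paths of surviving steps, then*
$$\langle w,u-f\rangle\le C\sum_th_t|w_t|. \tag{11}$$

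For each step $(t,a)$ in the combination, add the closing step $(n+1,-a)$ with the same coefficient. Scan $t=1,\dots,n+1$, keeping a pool of steps with positive coefficients. At time $t$, add the steps of that period. Then, while the pool contains a loop, remove the largest possible multiple of that loop. The pool had no loop before the addition, so each loop removed at time $t$ has its last step in period $t$.

After time $t\le n$, the directions in the pool, weighted by their coefficients, sum to $w_t$. Their convex hull excludes zero, since no loop remains. As $G$ is finite, the total coefficient in the pool is at most $C|w_t|$. After time $n+1$ the weighted sum is zero, so the pool is empty.

We have thus written $w=\sum_i\mu_iw^i$, where the $w^i$ are paths of loops. A loop whose span contains $t$ still has its first step in the pool after time $t$, and accounts for a coefficient of at least $\mu_i$ there. Hence
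$$\sum_{i:\,t\in\text{span}_i}\mu_i\le C|w_t|.$$
These loops use only surviving and closing steps, so none is profitable. Summing the inequalities $\langle w^i,u-f\rangle\le\Gamma^3h(\text{span}_i)$ with weights $\mu_i$ proves (11).

If no step survives, (10) proves the lemma. Otherwise, let $w$ range over the convex hull of the surviving paths. Inequality (11) says that
$$\max_w\ \min_{\|\zeta\|_\infty\le C}\ \langle w,u-f-\zeta\rangle\le0.$$
By the minimax theorem, a single $\zeta$ with $\|\zeta\|_\infty\le C$ satisfies $\langle\hat s,u-f-\zeta\rangle\le0$ for every surviving step. Lemma 5 now applies to $\tilde u$, with $f+\zeta+\tilde u-u$ in place of $f$. Together with (10), it gives the result. ∎

*Proof of Theorem 2.* Part (a) follows from (4), (5) and Lemma 6.

For (b), choose among the optimal solutions of the mixed problem one that minimizes the sum over $t$ of the expected values of $|A_tz_t|^2$.

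Let $z^1,z^2$ have positive probability in period $t$. By Lemma 1, $z^2-z^1=\sum e_i$, with no remainder. For each $a\in G$, take half of the terms with $A_te_i=a$, rounded down. Let $e$ be the sum of the terms taken. Then
$$A_te=\tfrac12A_t(z^2-z^1)+\xi,\qquad|\xi|\le C.$$
Move equal small probabilities from $z^1,z^2$ to $z^1+e,z^2-e$. The mean is unchanged, and by (3) the cost does not rise. The second moment of output would fall if $|A_t(z^2-z^1)|>2|\xi|$. Thus all outputs of positive probability in a period lie within $C$ of their mean.

Bárány and Grinberg [1] proved the following. Given subsets of the unit ball of a $d$-dimensional normed space, each containing zero in its convex hull, one can choose a vector from each so that all partial sums have norm at most $2d$. We may therefore select a vector $\hat z_t$ of positive probability in each period so that $\|\hat X-\bar X\|_\infty\le C$.

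Let $\bar y=\bar X-R$ and $\pi_t=\sum_{i\ge t}h_i\bar y_i$. By first-order optimality in the mixed problem, $\hat z_t$ minimizes $c_t(z_t)+\pi_t\cdot A_tz_t$ over the integer solutions of (1).

Under the cumulative requirements $\hat R=R+\hat X-\bar X$, the schedule $\hat z$ has inventories $\bar y$. Convexity of the inventory cost gives, for every feasible integer schedule $\tilde z$,
$$g(\tilde z,\hat r)-g(\hat z,\hat r)\ge\sum_t\bigl[c_t(\tilde z_t)-c_t(\hat z_t)+\pi_t\cdot A_t(\tilde z_t-\hat z_t)\bigr]\ge0.$$
So $\hat z$ is an optimal integer schedule for $\hat R$. Part (a) gives $\|X-\hat X\|_\infty\le C$, and (b) follows. ∎

## 4. A Parametric Programming Procedure

An *operation* will mean an arithmetic operation (including rounding), a comparison, or an evaluation of some $c_{tj}$ at an integer. For rational $H$, the preceding proofs give computable values of all constants. The elementary move of our procedure is the following.

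**Theorem 3.** *Let $z$ be an optimal integer schedule for $p$. Suppose $D(p,p')\le1$ and no coordinate of any $R_t$ changes by more than one. If $p'$ has a feasible integer schedule, it has an optimal one $z'$ with*
$$|X'_t-X_t|\le C,\qquad\|z'_t-z_t\|_1\le C\qquad\text{for all }t. \tag{12}$$
*In $O(N)$ operations one can find an optimal integer schedule for $p'$ or determine that none is feasible.*

Note that a single move may revise the requirements of all periods at once.

*Proof.* Choose an optimal $z'$ nearest to $z$ in the $\ell_1$ norm. Theorem 2(a) gives the first bound. In particular, $A_t(z'_t-z_t)$ is bounded, and so is $B_t(z'_t-z_t)=b'_t-b_t$.

Apply Lemma 1 in period $t$ to the matrix formed by stacking $A_t$ and $B_t$. Its remainder has norm at most $C$. Suppose there is also a term $e_i$. Adding $e_i$ to $z_t$ and subtracting it from $z'_t$ preserves feasibility and all inventories. The first change cannot lower the cost of $z$. By (3), the second cannot raise the cost of $z'$. It gives an optimal schedule nearer to $z$, a contradiction. Hence $z'_t-z_t$ equals the remainder, proving (12).

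Now list the $N$ variables period by period and choose their changes by dynamic programming. The state records the cumulative change in output so far and the change in resource use within the current period. By (12), both may be confined to integer vectors of size at most $C$, and each variable need change by at most $C$.

A transition must respect the new limits of its variable, and is charged that variable's cost. At the end of period $t$, require the resource change to equal $b'_t-b_t$, reset it to zero, and charge the new inventory cost. Every complete path gives a feasible schedule with the correct cost. If $p'$ is feasible, some path gives an optimal schedule. The graph has $O(N)$ layers of bounded size. ∎

### An Algorithm for the Full Problem

As in [18], we begin with a problem that has only one feasible schedule and proceed by elementary moves. To keep their number small, we vary the spacing of the admissible values, in the manner of [11]. Let $U=2+\max_{t,j}(\bar z_{tj}-\underline z_{tj})$.

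**Theorem 4.** *For fixed $d,q,\Delta,H$, the integer problem can be solved, or shown infeasible, in $O(N^2\log U)$ operations. The bound does not depend on the activity costs, the weights, or the requirements.*

*Proof.* Suppose first that a feasible integer schedule $z^0$ is known. Restrict each variable to differ from its value in $z^0$ by a multiple of a *spacing*. Initially all spacings equal the least power of two that is at least $U$. Then $z^0$ is the only feasible schedule, and so it is optimal.

In each round, reduce the spacings from $2\Lambda$ to $\Lambda$, one variable at a time. After $O(\log U)$ rounds all spacings equal one. It suffices to reoptimize after each reduction in $O(N)$ operations.

Write the variables as $z_{tj}=z^0_{tj}+\Lambda\kappa_{tj}\delta_{tj}$, where $\delta_{tj}$ is an integer and $\Lambda\kappa_{tj}\in\{\Lambda,2\Lambda\}$ is the spacing after the reduction. Measure output in units of $\Lambda$. In the variables $\delta$ this is an integer problem of our form. Its coefficients are bounded by $2\Delta$, its weights are $\Lambda^2h_t$, and $H$ is unchanged.

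For the variable whose spacing is being reduced, add the resource equation
$$\delta_{tj}-2\xi-\eta=0.$$
Here $\xi$ and $\eta$ are new integer activities with no cost and no output. The limits on $\xi$ are wide enough to be inactive, and the lower limit on $\eta$ is zero.

When the upper limit on $\eta$ is zero, we have the problem before the reduction. When it is one, we have the problem after the reduction. Theorem 3, with parameters $d,q+1,2\Delta,H$, makes this change in $O(N)$ operations.

To find $z^0$, treat each period separately. Discard outputs and costs, and add to each resource equation a slack activity with wide limits and cost equal to its absolute value. The lower limits of the original activities give a feasible start. At the initial spacing this is again the only feasible point, since the original activities determine the slacks. The same procedure minimizes the total violation in $O(m_t^2\log U)$ operations. The period is feasible exactly when that minimum is zero. ∎

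## 5. The Role of the Quadratic Inventory Cost

The single-product theory permits any convex inventory cost. For several products, our narrower hypothesis cannot simply be dropped.

**Theorem 5.** *Take $q=0$, $h_t=1$, and linear activity costs.*

*(a) Let $d\ge2$. Let $\phi:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, with positive definite Hessian everywhere, and not a quadratic polynomial. If the inventory cost is $\sum_t\phi(y_t)$, then for some fixed $\Delta$ the first inequality of Theorem 1 fails for every constant $C$.*

*(b) If the inventory cost is $\sum_t\|y_t\|_1$, the integer problem is NP-hard for $d=6$ and $\Delta=2$. The same holds if the quadratic cost is kept and inventory limits are allowed.*

*Proof of (a).* There are two points $y^1,y^2$ whose Hessians $H_1,H_2$ are not proportional. Otherwise, in suitable coordinates every Hessian would be a multiple of the identity. The mixed derivatives would vanish, so $\phi_{ii}$ would depend on the $i$th coordinate alone. These derivatives are all equal and $d\ge2$, so they would be constant.

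Let $|\cdot|_{(i)}$ be the norm defined by $H_i$. Choose independent vectors $v,w$ with
$$\mu=\frac{|w|_{(2)}\,|v|_{(1)}}{|w|_{(1)}\,|v|_{(2)}}>1.$$
For $a\ne0$, let $T_{i,a}$ be the $H_i$-orthogonal projection along $a$.

In the plane of $v$ and $w$, divide the $H_1$-angle from $v$ to $w$ into $k$ equal parts. Project $v$ successively onto the dividing rays by maps $T_{1,a}$. Return to the ray of $v$ in the same way by maps $T_{2,a}$. The loss of norm on each passage tends to zero as $k\to\infty$, so the result tends to $\mu v$.

For some $k$, the product $T$ of these $2k$ maps therefore has spectral radius greater than one. By continuity we may take the directions $a$ rational, and hence integral. This fixes $\Delta$.

Repeat the list of maps $l$ times, obtaining $T_{i_j,a_j}$ for $j=1,\dots,K$, where $K=2kl$. Put $i_0=1$. Divide the horizon into stretches $j=0,\dots,K$, with $L^{K-j}$ periods in stretch $j$. The first period of stretch $0$ has $A_t=I$. The first period of stretch $j\ge1$ has the single column $a_j$. All other $A_t$ are zero, and all limits are $\pm1$.

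Set $R_t=-y^{i_j}$ on stretch $j$. Choose the linear costs to make $z=0$ stationary, and hence optimal. Now add $\varepsilon v_0$ to $R_t$ on stretch $0$ only. By the implicit function theorem, the derivatives $u_j$ of the optimal $X_t$ on the stretches, at $\varepsilon=0$, minimize
$$L^K|u_0-v_0|_{(1)}^2+\sum_{j\ge1}L^{K-j}|u_j|_{(i_j)}^2\quad\text{subject to}\quad u_j-u_{j-1}\in\mathbb Ra_j.$$
Divide the normal equations for the activities of stretch $j$ by $L^{K-j}$, and let $L\to\infty$. The limiting system is nonsingular, and its solution is $u_0=v_0$, $u_j=T_{i_j,a_j}u_{j-1}$. Thus $u_K\to T^lv_0$. Since the powers of $T$ are unbounded, no constant $C$ suffices.

*Proof of (b).* We use the familiar encoding of subset sum by repeated doubling (compare [8]). Let the positive integers be $\alpha_1,\dots,\alpha_k$ and the target be $\alpha$.

Split the six products into two banks of three, which are *active* in alternate periods. In period $t$, three activities each consume one unit of a product in the inactive bank. They yield, in the active bank, the three columns of a matrix $M_t$. Their limits are $0$ and $\sum\alpha_j$. If the inactive bank is empty at the end of every period, the active stock $(v_1,v_2,v_3)$ is transformed by $M_t$ in period $t$.

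For each $j$, use one period with the map
$$(v_1,v_2,v_3)\mapsto(0,0,v_2+v_3).$$
In this period an additional activity, with limits $0$ and $1$, yields one unit of the first active product. Then use one period for each binary digit $\epsilon$ of $\alpha_j$, from the most significant down, with the map
$$(v_1,v_2,v_3)\mapsto(v_1,\,2v_2+\epsilon v_1,\,v_3).$$
Finish with the first map, without the additional activity. The only requirement is $\alpha$ units of the third active product in this last period.

The subset sum instance is solvable exactly when some integer schedule empties every inactive bank and has $y_n=0$. This proves the assertion about inventory limits.

For the other assertion, take as activity cost the negative of the sum of all active stocks over the periods $t<n$. This is a linear function of $z$. Adding $\sum_t\|y_t\|_1$ gives a nonnegative total cost. It vanishes exactly when the inactive banks are empty, the active stocks are nonnegative, and $y_n=0$. So the optimal cost is zero if and only if the instance is solvable. ∎
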